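# Sampling distributions for which least squares preserves convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the least squares (LS) quadratic fit to samples of a function whose Hessian has spectrum in $[m,L]$, and ask for which sampling distributions the fit inherits these bounds without a semidefinite (SD) constraint. In every dimension $n\ge2$, we prove that the large-sample fit does so for all such functions if and only if the distribution is an affine image of a Gaussian, Pearson type II or Student law. No density or symmetry is assumed. For independent, identically distributed coordinates, we compute the exact worst-case violation in the limit of large dimension. On the cube it equals $(L-m)/5$, so that convexity is guaranteed in all dimensions precisely up to condition number $6$. Finite-sample certificates and a sharp threshold for gradient descent on the fit follow.

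## I. Introduction

Quadratic surrogates fitted to data are common in optimization and experimental design. When the underlying function is known to be convex, it is natural to impose the same on the surrogate, an idea that goes back at least to [1]. The result is a semidefinite least squares (SDLS) problem:
$$
\min_{q\in\mathcal Q}\ \frac1N\sum_{i=1}^N\big(q(x^{(i)})-y^{(i)}\big)^2\quad\text{s.t.}\quad\Lambda(\nabla^2q)\subseteq[m,L].\tag{1}
$$
Here $\mathcal Q$ is the space of polynomials of degree at most two on $\mathbb R^n$, $\Lambda$ denotes the spectrum, and $m<L$. The points $x^{(i)}$ are drawn from a distribution $\mathbb P$, the *design*, and $y^{(i)}=f(x^{(i)})+\eta^{(i)}$ are noisy values of a function in
$$
\mathcal F_{m,L}=\{f\in C^2(\mathbb R^n): mI\preccurlyeq\nabla^2f\preccurlyeq LI\}.
$$

Since the SD constraint dominates the cost of (1), Fabiani and Simonetto [2] propose to remove it and to certify that the spectrum lies in $[m-\varepsilon,L+\varepsilon]$, with $\varepsilon\to0$ as $N$ grows. Their analysis takes the relaxed estimator to be unbiased for a feasible parameter. In their quadratic fitting example, accordingly, $f$ is itself quadratic.

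In this letter we only assume $f\in\mathcal F_{m,L}$, and ask *how the data must be sampled for the constraint to be removable*. We omit the ridge penalty of [2], which biases even the fit of an exact quadratic.

Without the constraint, the solution of (1) converges to the orthogonal projection $\Pi f$ of $f$ onto $\mathcal Q$ in $L^2(\mathbb P)$. Put $H(f)=\nabla^2\Pi f$, and define the *leakage* of the design by
$$
\Theta=\Theta(\mathbb P)=\sup_{f\in\mathcal F_{0,1}}\big(-\lambda_{\min}(H(f))\big)\in[0,\infty).
$$
The map $H$ is linear and exact on quadratics, and $f\mapsto\frac12\|x\|^2-f$ preserves $\mathcal F_{0,1}$. Hence the smallest closed interval containing $\Lambda(H(f))$ for all $f\in\mathcal F_{m,L}$ is
$$
[\,m-\Theta(L-m),\ L+\Theta(L-m)\,].\tag{2}
$$

The closest earlier work is by den Hertog, de Klerk and Roos [3]. They showed that the LS quadratic fit on a finite set preserves convexity when $n=1$, and gave a multivariate counterexample. On the positive side, Stein's lemma yields $H(f)=\mathbb E\,\nabla^2f(X)$ for Gaussian designs [4], [5, Prop. 4.1]. Analogous second-order identities are available for Pearson type II and Student laws [6], [7]. For *linear* regression, Eaton [8] characterized spherical symmetry through conditional means. To our knowledge, neither the designs with zero leakage nor the leakage of the standard product designs had been determined.

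We make three contributions:

1. We classify the designs with $\Theta=0$. Up to affine maps they form a one-parameter family. In particular, the failure found in [3] occurs on *every* finite set that determines the fit.
2. We give a dimension-free, asymptotically exact bound on the leakage of product designs. It equals $1/5$ for the cube.
3. We deduce that a shrinking certificate exists exactly for the designs in 1), and we locate the critical condition number for optimization over the fit.

## II. Examples of sampling designs

**Example 1 (Gaussian, Pearson type II and Student designs).** For $b>-1/(n+2)$, let $\mathbb P_b$ have density proportional to
$$
p_b(x)=(1-b\|x\|^2)^{\frac1{2b}-1}\quad\text{on }\{b\|x\|^2<1\},
$$
and zero elsewhere, with $p_0(x)=e^{-\|x\|^2/2}$. Positive $b$ gives the Pearson type II laws, including the uniform law on a ball at $b=1/2$. Negative $b$ gives the Student laws with more than four degrees of freedom. □

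**Example 2 (Independent coordinates).** Often each variable is sampled separately, so that $\mathbb P=\mu^{\otimes n}$. The experiments in [2], for instance, use the uniform law on $[-10,10]^n$. □

**Example 3 (Fixed and weighted designs).** A fit on a fixed finite set, as in [3], corresponds to a finitely supported $\mathbb P$. A weighted fit corresponds to multiplying $\mathbb P$ by the weight and normalizing. For example, the Epanechnikov and biweight kernels of local regression, applied to uniform data, give $b=1/4$ and $b=1/6$. □

## III. Designs with no leakage

**Standing Assumption 1.** We have $n\ge2$. The pairs $(x^{(i)},\eta^{(i)})$ are independent copies of $(X,\eta)$, where $X\sim\mathbb P$, $\mathbb E[\eta\mid X]=0$ and $\mathbb E\eta^2<\infty$. Moreover, $\mathbb E\|X\|^4<\infty$, and no nonzero $q\in\mathcal Q$ vanishes $\mathbb P$-almost surely. □

The last two conditions only say that the projection $\Pi f$ is a well-defined polynomial.

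**Theorem 1.** *The following are equivalent:*

1. *$\Lambda(H(f))\subseteq[m,L]$ for all $f\in\mathcal F_{m,L}$, that is, $\Theta(\mathbb P)=0$.*
2. *The fit of $\frac12(\xi^\top x)^2+\cos(\xi^\top x+t)$ is convex for all $\xi\in\mathbb R^n$ and $t\in\mathbb R$.*
3. *$\mathbb P$ is the image of some $\mathbb P_b$, $b>-1/(n+2)$, under an invertible affine map.*
4. *There is a probability measure $\nu$ such that $H(f)=\int\nabla^2f\,d\nu$ for all $f\in C^2$ with bounded Hessian.* □

The implications 4)⇒1)⇒2) are immediate. The implication 3)⇒4) is an integration by parts of the kind used in [4]–[7]. The new part is 2)⇒3), which we prove by deriving a differential equation for $\mathbb P$ and finding all its solutions.

### A. The kernel of the fit

Let $K_{ij}\in\mathcal Q$ be the unique polynomial such that $\mathbb E[K_{ij}q]=\partial_{ij}q$ for all $q\in\mathcal Q$. Then $K$ is a symmetric matrix, and
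$$
H(f)=\mathbb E[f(X)K(X)],\qquad\mathbb E K=0,\qquad\partial_{kl}K_{ij}=\mathbb E[K_{ij}K_{kl}].
$$
The entries $K_{ij}$, $i\le j$, are linearly independent, because the functionals $\partial_{ij}$ are. Consequently,
$$
C(B,B')=\sum_{i,j,k,l}B_{ij}B'_{kl}\,\partial_{kl}K_{ij}
$$
is a symmetric, positive definite bilinear form on symmetric matrices. We call any symmetric matrix with entries in $\mathcal Q$ *admissible* if it has this property. Taking $B=B'=vv^\top$ gives
$$
\partial_v^2\,(v^\top Kv)>0\quad\text{for all }v\ne0.\tag{3}
$$

Under an affine change of coordinates, the kernel becomes $A^\top K(x_0+Ax)A$. This operation preserves admissibility whenever $A$ is injective, so it also serves to restrict $K$ to a plane or a line.

*Proof of 3)⇒4).* Property 4) is affinely invariant, so let $\mathbb P=\mathbb P_b$. The function $u=(1-b\|x\|^2)^2p_b$ belongs to $W^{2,1}_{\rm loc}$, and
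$$
\nabla^2u=(1+2b)\,p_bK_b,\qquad K_b=xx^\top+(b\|x\|^2-1)I.\tag{4}
$$
Since $b>-1/(n+2)$, the functions $u$, $\|x\|\nabla u$ and $\|x\|^2\nabla^2u$ are integrable. Let $\nu$ have density proportional to $u$. Two integrations by parts give $\int\nabla^2f\,d\nu=c\,\mathbb E[fK_b]$, with $c$ independent of $f$. Taking $f\in\mathcal Q$ shows that $cK_b=K$. ∎

### B. A differential equation for the design

**Lemma 1.** *Assume 2). Then, in the sense of distributions,*
$$
\partial_k(K_{ij}\mathbb P)=\partial_j(K_{ik}\mathbb P)\quad\text{for all }i,j,k.\tag{5}
$$
*The set $Z=\{x:\operatorname{rank}K(x)\le1\}$ is a proper algebraic subset of $\mathbb R^n$. Outside $Z$, the design has a smooth density $p\not\equiv0$. Its singular part $\mathbb P_s$ satisfies $K\mathbb P_s=0$.* □

*Proof.* Applying 2) with phases $t$ and $t+\pi$ gives
$$
-\xi\xi^\top\preccurlyeq H\big(\cos(\xi^\top x+t)\big)\preccurlyeq\xi\xi^\top.
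$$
The middle matrix is therefore a multiple of $\xi\xi^\top$. The same then holds for the Fourier transform of the finite measure $K\mathbb P$ at $\xi$, and (5) follows.

Suppose that $Z=\mathbb R^n$, so that $K_{11}K_{22}=K_{12}^2$. If $K_{11}$ were squarefree, it would divide $K_{12}$. As $K_{11}$ has degree two by (3), this contradicts linear independence. Thus $K_{11}$ is a nonzero multiple of a square, which contradicts $\mathbb EK_{11}=0$. So $Z$ is proper.

For $x\notin Z$, the linear map $w\mapsto(K_{ij}w_k-K_{ik}w_j)_{i,j,k}$ is injective, because the rows of $K$ are not all parallel. Applying a smooth left inverse to (5), we find
$$
\nabla\mathbb P=\omega\,\mathbb P\quad\text{on }\mathbb R^n\setminus Z,\tag{6}
$$
where the smooth field $\omega$ depends only on $K$. Bootstrapping (6) in local Sobolev spaces shows that $\mathbb P$ has a smooth density there. In particular, $\mathbb P_s=\mathbb P|_Z$.

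Equation (5) says that the local flows of the vector fields $K_{ij}e_k-K_{ik}e_j$ preserve $\mathbb P$. Diffeomorphisms respect the Lebesgue decomposition, so these flows preserve $\mathbb P_s$, which therefore also solves (5). The Poincaré lemma, applied twice, gives $K\mathbb P_s=\nabla^2u$. Here $u\in W^{1,1}_{\rm loc}$, since its second derivatives are measures.

The function $u$ is affine on each of the finitely many components of $\mathbb R^n\setminus Z$. Its gradient is thus bounded, and $u$ is a continuous selection of finitely many affine functions. It follows that $u$ is affine on each cell of a finite hyperplane arrangement. Hence $\nabla^2u$ is a sum, over the facets, of constant multiples of $ee^\top$ times surface measure, with $e$ the normal to the facet.

If one of these multiples were nonzero, $v^\top Kv$ would vanish on that facet for all $v\perp e$. This contradicts (3), so $K\mathbb P_s=0$. Finally, $K_{11}$ does not vanish $\mathbb P$-almost surely, so $\mathbb P\ne\mathbb P_s$ and $p\not\equiv0$. ∎

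### C. Local solutions

**Lemma 2.** *Let $K$ be admissible, and let $p$ be a smooth, positive, nonconstant solution of (5) on an open convex set. Then, in suitable affine coordinates, $K$ is a nonzero constant multiple of*
$$
xx^\top+(b\|x\|^2-a)I\tag{7}
$$
*for some $a,b\in\mathbb R$.* □

*Proof.* In Steps 1–4 we take $n=2$. A numerical subscript on $U$, $W$ or $D$ denotes the homogeneous part of that degree, and $K^{(2)}$ is the quadratic part of $K$.

*Step 1: an algebraic identity.* Put $D=\det K$ and
$$
h=\operatorname{div}\operatorname{cof}K=(\partial_1K_{22}-\partial_2K_{12},\ \partial_2K_{11}-\partial_1K_{12})^\top.
$$
Equation (5) reads $\operatorname{div}(p\operatorname{cof}K)=0$. Multiplying by $K/p$ gives
$$
D\,\nabla\log p=-Kh.\tag{8}
$$
The symmetry $\partial_{kl}K_{ij}=\partial_{ij}K_{kl}$ implies $\partial_1h_1=\partial_2h_2$ and $\partial_2h_1=\partial_1h_2=0$. Thus $h=3cx+h_0$ for some $c\in\mathbb R$ and $h_0\in\mathbb R^2$. Consequently,
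$$
\partial_1(Kh)_2-\partial_2(Kh)_1=-h_1h_2+h_2h_1+3c(K_{21}-K_{12})=0,
$$
so $Kh=\nabla W$ for a polynomial $W$. Taking the curl of (8) and multiplying by $D$, we obtain the polynomial identity
$$
\{D,W\}:=\partial_1D\,\partial_2W-\partial_2D\,\partial_1W=0.\tag{9}
$$

We shall use an elementary fact. If polynomials of degrees $r,s\ge1$ have zero bracket, so do their leading forms $F,G$. Euler's identity then gives $sG\nabla F=rF\nabla G$, and so
$$
F^s\text{ is a constant multiple of }G^r.\tag{10}
$$

Let $R=\|x\|^2I-xx^\top$, for which $Rx=0$ and $\operatorname{div}\operatorname{cof}R=3x$. A symmetric matrix field with divergence-free cofactor is a Hessian. Hence, for a quartic form $U_4$,
$$
K^{(2)}=\nabla^2U_4+cR,\qquad12U_4=x^\top K^{(2)}x>0\quad(x\ne0),
$$
where positivity comes from (3).

*Step 2: $c\ne0$.* Suppose that $c=0$. At a point where $U_4$ attains its minimum $\sigma>0$ on the unit circle, we have $\nabla^2U_4\succcurlyeq\sigma\nabla^2\|x\|^4\succ0$. Thus $D$ has degree four. As $p$ is nonconstant, (8) gives $h_0\ne0$. By (3), $K^{(2)}h_0\not\equiv0$, so $W$ has degree three.

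By (10), $W_3^4$ is proportional to $D_4^3$. Unique factorization forces $W_3=(e^\top x)^3$ for some vector $e$. For nonzero $v\perp e$ we then have $v^\top K^{(2)}h_0\equiv0$. This means $C(vh_0^\top+h_0v^\top,\cdot)=0$, contradicting admissibility.

*Step 3: the leading part.* Translate the origin so that $h_0=0$. Then
$$
K=\nabla^2U+cR,\qquad U=U_4+U_3+U_2.
$$
After rescaling $W$ and adjusting its constant term, we have
$$
W=3U_4+2U_3+U_2,\qquad D_4=\det\nabla^2U_4+12cU_4.
$$
By (9) and (10), $D_4$ is a multiple of $U_4$, possibly zero. So $U_4$ divides its Hessian determinant.

A classical argument now shows that $U_4$ has no simple linear factor over $\mathbb C$. Otherwise $U_4=zw^3+O(z^2)$ in suitable complex linear coordinates, and its Hessian determinant equals $-9w^4$ on $z=0$. Being positive, $U_4$ is therefore the square of a positive definite quadratic form.

Linear changes of coordinates multiply $R$ by a positive constant. We may thus assume that $U_4$ is a multiple of $\|x\|^4$, and then $K^{(2)}=\alpha xx^\top+\beta\|x\|^2I$. For a leading part of this form, in any dimension,
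$$
C(B,B)=2\alpha\|B\|_F^2+2\beta(\operatorname{tr}B)^2.\tag{11}
$$
Hence $\alpha>0$ and $\alpha+2\beta>0$. After scaling $K$, we have
$$
K^{(2)}=xx^\top+b\|x\|^2I,\qquad b>-\tfrac12,\qquad 2b-1=3c\ne0.
$$

*Step 4: the lower-order parts.* Now $D_4=b(1+b)\|x\|^4=4bW_4$. The polynomial $D-4bW$ has degree at most three and zero bracket with $W$. By (10), its cubic part vanishes, and its quadratic part is a multiple of $\|x\|^2$.

Since $\operatorname{cof}K^{(2)}=(1+b)\|x\|^2I-xx^\top$, the cubic part is
$$
(1+b)\|x\|^2\Delta U_3-(6+8b)U_3.
$$
This operator multiplies harmonic cubics by $-(6+8b)\ne0$, and multiplies $\|x\|^2x_i$ by $2$. These span all cubic forms, so $U_3=0$. The quadratic part is then
$$
(1+b)\|x\|^2\Delta U_2-(2+4b)U_2.
$$
As $2+4b\ne0$, the form $U_2$ is a multiple of $\|x\|^2$. This proves (7) for $n=2$.

*Step 5: higher dimensions.* We first restate the planar result without coordinates. With $g=b\|x\|^2-a$, equation (8) reduces to
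$$
g\,\nabla\log p=(1-2b)x.
$$
Since $b\neq1/2$ and $\log p$ is smooth, $g$ has no zero in the domain. Set $\theta=2b/(1-2b)\ne-1$. Then $p^\theta$ is a nonzero constant multiple of $g$.

Put $S=p^\theta/\theta$, or $S=\log p$ if $\theta=0$. The gradient $\nabla S=p^\theta\nabla\log p$ is a nonzero constant multiple of $x$. Substitution gives, for a constant $\lambda\ne0$,
$$
S\in\mathcal Q,\qquad\nabla^2S\text{ is definite},\qquad K=\lambda\big[(1+\theta)\nabla S\nabla S^\top+p^\theta\nabla^2S\big].\tag{12}
$$
These statements are preserved by affine changes of coordinates and by restriction to a line.

Now let $n\ge2$ be arbitrary. Equation (5) restricts to every planar section of the domain. Call a chord of the domain *good* if (12) holds on it for some $\theta\neq-1$ and $\lambda\neq0$. On a good chord, $p$ is nonconstant and the two constants are unique. Indeed, $(\log p)'$ is a rational function of the line parameter $t$. It is asymptotic to $2/(\theta t)$ if $\theta\ne0$, and is affine and nonconstant if $\theta=0$. This determines $\theta$, and then (3) determines $\lambda$.

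By the planar result, every chord on which $p$ is nonconstant is good. A chord that meets a good chord is coplanar with it, and so is good with the same constants. Any two chords meet a common third one. Hence all chords are good with the same constants, and (12) holds on the whole domain. Coordinates in which $S=\pm\frac12\|x\|^2+\text{const}$ give (7). ∎

### D. Proof of 2)⇒3)

We first show that $K$ is a multiple of (7) in suitable coordinates. By Lemmas 1 and 2, it remains to treat the case in which $p$ is constant on each component of $\mathbb R^n\setminus Z$.

In that case, (5) gives $K=\nabla^2U$ for a quartic polynomial $U$, whose leading form is positive by (3). Moreover, $K\mathbb P=Kp\,dx=\nabla^2u$ with $p$ bounded, so $u\in C^1$. On each component, $u-pU$ is affine.

A probability density cannot be constant on $\mathbb R^n$, and a closed semialgebraic set of dimension at most $n-2$ cannot disconnect $\mathbb R^n$. Hence two components with different values of $p$ share a boundary piece of dimension $n-1$. For some affine $l$, the polynomial $U-l$ vanishes on that piece together with its gradient. It therefore has a repeated real factor $F$.

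The factor $F$ is not linear, because the leading form of $U$ is positive. Thus $U-l$ is a multiple of $F^2$, where $F$ is a quadratic with definite Hessian. In coordinates with $F=\|x\|^2-2a$, we obtain (7) with $b=1/2$.

In all cases, then, $K$ is a multiple of (7). Formula (11) gives $1+nb>0$, and $\mathbb E\operatorname{tr}K=0$ gives
$$
na=(1+nb)\,\mathbb E\|X\|^2>0.
$$
After a dilation, $K$ is a multiple of $K_b$. This matrix never vanishes, so $\mathbb P_s=0$ by Lemma 1.

It remains to identify $p$. The matrix $K_b$ is invertible outside the sphere $(1+b)\|x\|^2=1$ and, if $b>0$, the larger sphere $b\|x\|^2=1$. Away from these spheres, the computation in (4) shows that
$$
\tilde p=\big|1-b\|x\|^2\big|^{\frac1{2b}-1}\qquad(\tilde p=p_0\text{ if }b=0)
$$
solves (5), and hence (6). So $p/\tilde p$ is constant on each complementary region.

A jump of this ratio across the smaller sphere would create in (5) a surface term proportional to
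$$
(K_b)_{ij}x_k-(K_b)_{ik}x_j=(b\|x\|^2-1)(\delta_{ij}x_k-\delta_{ik}x_j).
$$
This tensor is nonzero there, so there is no jump. If $b>0$, then $\tilde p$ is not integrable at infinity, so $p=0$ outside the larger sphere. Thus $p$ is proportional to $p_b$. Finiteness of the fourth moment forces $b>-1/(n+2)$. ∎

Theorem 1 shows that sampling uniformly from an ellipsoid preserves all Hessian bounds, whereas sampling uniformly from any other convex body does not. Every finite design satisfying Standing Assumption 1 fails too, whatever its weights. In each case, one of the ridge functions in 2) witnesses the failure.

## IV. Leakage of product designs

We next quantify the failure in Example 2. Let $\zeta\sim\mu$ have a finite fourth moment and a density $\varrho$ that is smooth and positive on an open interval $J$, and zero elsewhere. Let $\pi_1,\pi_2$ be the orthogonal polynomials of $\mu$ of degrees one and two, normalized by $\mathbb E[\zeta\pi_1(\zeta)]=1$ and $\mathbb E[\zeta^2\pi_2(\zeta)]=2$. On $J$, define
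$$
\tau(t)=\frac{\mathbb E[\pi_1(\zeta)\mathbf 1_{\zeta>t}]}{\varrho(t)},\qquad w(t)=\frac{\mathbb E[\pi_2(\zeta)(\zeta-t)_+]}{\varrho(t)},
$$
and extend both by zero. The function $\tau$ is the classical Stein kernel [9] divided by the variance.

**Theorem 2.** *If $\mathbb E_\mu\tau^2<\infty$, then*
$$
\sup_n\Theta(\mu^{\otimes n})=\lim_{n\to\infty}\Theta(\mu^{\otimes n})=\mathbb E_\mu(\tau^2-w)_+.
$$
*If $\mu$ is uniform on an interval, this value is $1/5$.* □

*Proof.* Taylor's formula and Fubini's theorem give
$$
\mathbb E_\mu[\pi_1g]=\mathbb E_\mu[\tau g'],\qquad\mathbb E_\mu[\pi_2g]=\mathbb E_\mu[wg''],
$$
for $g'$ of at most linear growth and for $g''$ bounded, respectively. Testing on monomials shows that $K_{ii}=\pi_2(x_i)$, and $K_{ij}=\pi_1(x_i)\pi_1(x_j)$ for $i\ne j$. For a unit vector $v$, let $z_i=v_i\tau(x_i)$. Then
$$
v^\top H(f)v=\mathbb E\big[z^\top\nabla^2f\,z\big]-\sum_iv_i^2\,\mathbb E\big[(\tau^2-w)(X_i)\,\partial_{ii}f\big].\tag{13}
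$$
For $f\in\mathcal F_{0,1}$, the first term is nonnegative and $0\le\partial_{ii}f\le1$. This proves the upper bound.

For the lower bound, take $v_i=n^{-1/2}$. We construct a function whose Hessian has a prescribed diagonal, up to small errors, and nearly annihilates $z$ at most points.

Fix $\beta>0$ and $a\in C_c^\infty(J)$ with $0\le a\le1$. Choose $\Phi$ and $T$ with $\Phi''=a$, $T'=a\tau$ and $\mathbb E_\mu T=0$. Define
$$
A=\operatorname{diag}(a(x_i)),\qquad s=\frac1n\sum_iT(x_i),\qquad r=\beta+z^\top Az.
$$
Let $\epsilon=n^{-1/4}$. Choose a smooth $\chi$ with $\chi(0)=\chi'(0)=0$ and $0\le\chi''\le1$, such that $\chi''=1$ on $[-\epsilon,\epsilon]$ and $\chi''=0$ outside $[-2\epsilon,2\epsilon]$. Set
$$
f_n(x)=\sum_i\Phi(x_i)-n\,\frac{\chi(s(x))}{r(x)}.
$$

All the following estimates are uniform in $x$ and $n$. The gradients of $s$ and $r$ are $O(n^{-1/2})$, and their Hessians are $O(1/n)$ in operator norm. Also $r\ge\beta$. Since $s$ is bounded, $\chi(s)$ and $\chi'(s)$ are $O(\epsilon)$. Using $\nabla s=Az/\sqrt n$, we get
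$$
\nabla^2f_n=B+O(\epsilon),\qquad B=A-\chi''(s)\,\frac{Azz^\top A}{\beta+z^\top Az}.
$$
By Cauchy–Schwarz, $0\preccurlyeq B\preccurlyeq I$. Thus $f_n\in\mathcal F_{-c\epsilon,\,1+c\epsilon}$ for some $c$ independent of $n$. Moreover, $B_{ii}=a(x_i)+O(1/n)$.

The quantity $z^\top Bz$ is always at most $\sup a\tau^2$. When $|s|\le\epsilon$, it equals $\beta z^\top Az/r\le\beta$. Chebyshev's inequality gives $\mathbb P\{|s|>\epsilon\}=O(n^{-1/2})$, and $\mathbb E\|z\|^2=\mathbb E_\mu\tau^2$. Hence (13) yields
$$
v^\top H(f_n)v\le\beta-\mathbb E_\mu[a(\tau^2-w)]+O(\epsilon).
$$
By (2), $\liminf_n\Theta(\mu^{\otimes n})\ge\mathbb E_\mu[a(\tau^2-w)]-\beta$. Let $\beta\to0$, and let $a$ increase to the indicator of $\{\tau^2>w\}$.

For the uniform law on $[-1,1]$, we have $\tau=\frac32(1-t^2)$ and $w=\frac{15}8(1-t^2)^2$. Thus $\tau^2-w=w/5$, and $\mathbb E_\mu w=1$. Translations and dilations do not change $\Theta$. ∎

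On a cube, therefore,
$$
\Lambda(H(f))\subseteq\Big[\frac{6m-L}5,\ \frac{6L-m}5\Big]\quad\text{for all }f\in\mathcal F_{m,L},
$$
and neither endpoint can be improved uniformly in $n$.

## V. Finite-sample guarantees

Standard concentration tools transfer these results to the relaxed version of (1). Let $q_N$ be its solution and $H_N=\nabla^2q_N$. Let $\phi$ be the vector formed by an $L^2(\mathbb P)$-orthonormal basis of $\mathcal Q$, and put
$$
d=\dim\mathcal Q,\qquad\Gamma=\max\{\|\nabla^2q\|:q\in\mathcal Q,\ \mathbb Eq^2\le1\}.
$$

**Theorem 3.** *Fix $\delta\in(0,1)$.*

*(a) There is a sequence $\varepsilon_N\to0$ such that, for all large $N$ and every $f\in\mathcal F_{m,L}$, with probability at least $1-\delta$ the fit is unique and*
$$
\Lambda(H_N)\subseteq[\,m-\Theta(L-m)-\varepsilon_N,\ L+\Theta(L-m)+\varepsilon_N\,].\tag{14}
$$

*(b) Suppose that $\|X\|\le r$, $|\eta|\le\bar\eta$ and $\|\phi(X)\|^2\le M$ almost surely. For $N\ge8M\ln(4d/\delta)$, one may take*
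$$
\varepsilon_N=6\Gamma B\sqrt{\frac{M\ln(4d/\delta)}N},\qquad B=\frac{(L-m)r^2}4+\bar\eta.
$$

*(c) For every $\Theta'<\Theta$, there is $f\in\mathcal F_{m,L}$ such that, almost surely, $\lambda_{\min}(H_N)<m-\Theta'(L-m)$ for all large $N$.* □

*Proof.* Subtracting a quadratic from $f$ does not change $H_N-H(f)$, so for (a) and (b) we may assume $|f(x)|\le(L-m)\|x\|^2/4$. Let $G_N$ be the sample mean of $\phi\phi^\top$, and $g_N$ that of the centered vector $g=\phi(X)(f(X)+\eta-\Pi f(X))$. The normal equations give $q_N-\Pi f=\phi^\top G_N^{-1}g_N$. Therefore
$$
G_N\succcurlyeq\tfrac12I\quad\Longrightarrow\quad\|H_N-H(f)\|\le2\Gamma\|g_N\|.\tag{15}
$$

Almost surely, $G_N\to I$ and $g_N\to0$. So $H_N\to H(f)$, which together with (2) proves (c). The norm $\|g\|$ is dominated by an integrable variable that does not depend on $f$. By truncation, $\sup_f\mathbb E\|g_N\|\to0$, and (a) follows from (2) and (15).

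For (b), put $t=\ln(4d/\delta)$. The matrix Chernoff bound [10, Thm. 1.1] shows that $G_N\succcurlyeq I/2$ fails with probability at most $de^{-N/(8M)}\le\delta/4$.

Next, [11, Lemma 2] states that for a centered vector with $\|g\|\le c$ and $\mathbb E\|g\|^2\le\sigma^2$, with probability at least $1-\delta'$,
$$
\|g_N\|\le\frac{2c\ln(2/\delta')}N+\sqrt{\frac{2\sigma^2\ln(2/\delta')}N}.
$$
Here $M\ge1$ and $|\Pi f|\le\sqrt MB$, so we may take $c=2MB$. The residual has second moment at most $B^2$, so we may take $\sigma^2=MB^2$. With $\delta'=\delta/2$ and $Mt/N\le1/8$, we obtain $\|g_N\|\le2\sqrt2\,B\sqrt{Mt/N}$. Now apply (15). ∎

Theorems 1 and 3 answer our question. A certificate $\Lambda(H_N)\subseteq[m-\varepsilon_N,L+\varepsilon_N]$, with $\varepsilon_N\to0$ and confidence $1-\delta$ for each $f\in\mathcal F_{m,L}$, exists if and only if the design is an affine image of some $\mathbb P_b$. We have not optimized the dependence of (b) on $n$.

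## VI. Optimization over the fitted model

Let $m>0$, and apply gradient descent to the relaxed fit, with the stepsize suggested by the bounds on $f$:
$$
x_{k+1}=x_k-\frac2{m+L}\nabla q_N(x_k).
$$

**Corollary 1.** *If $\Theta(L-m)+\varepsilon_N<m$, then on the event (14) the iterates converge to the minimizer of $q_N$, with contraction factor at most*
$$
\frac{(1+2\Theta)(L-m)+2\varepsilon_N}{L+m}<1.
$$
*If $\Theta(L-m)>m$, there is $f\in\mathcal F_{m,L}$ for which, almost surely, $q_N$ is unbounded below for all large $N$.* □

*Proof.* By (14), the displayed quantity bounds $\|I-2H_N/(m+L)\|$. The second claim is Theorem 3(c) with $\Theta'=m/(L-m)$. ∎

The critical condition number is thus $L/m=1+1/\Theta$. It is infinite exactly for the designs of Theorem 1. For the cube, it is at least $6$ and tends to $6$ as $n$ grows. The limit point is the minimizer of the surrogate, which need not minimize a nonquadratic $f$.

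## VII. Conclusion

When a quadratic is fitted to a general smooth, strongly convex function, the design decides whether the SD constraint can be removed. In dimension at least two, it is asymptotically redundant exactly for affine images of the Gaussian, Pearson type II and Student laws. Every other design leaves a violation that more data cannot remove, and we have computed its limiting size for product designs. Two questions remain open: the exact leakage of the cube in fixed dimension, and the smallest leakage attainable with a prescribed number of points.
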